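# How Many Nodes Does an Optimal Search Problem Need? Sharp Exponents for a Short-Range Sensor in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**—Optimal search problems are commonly solved by replacing the target distribution with a quadrature rule. We ask how few nodes a rule with nonnegative weights can have when the sensor range $\epsilon$ is small. We consider one planar searcher with a rapidly scanning sensor, and a target that is carried by a known smooth flow from an unknown initial position. For a Dubins vehicle faster than the flow, $\epsilon^{-1+o(1)}$ nodes are necessary and sufficient to recover the optimal value to leading order and to obtain correct limiting paths. For a double integrator that starts at rest relative to the flow and can initially out-accelerate it, the number is $\epsilon^{-531/382+o(1)}$. The rules attaining these exponents are clustered on many scales. As an application, we show that the worst-case time for a double integrator to tour $n$ points in the unit square is $n^{382/531+o(1)}$.

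## I. INTRODUCTION

We consider a searcher seeking a target whose motion is determined by an unknown parameter. Phelps, Gong, Royset and Kaminer [1] approximate this problem by a quadrature rule in the parameter space, which leaves a standard optimal control problem with $M$ possible targets. They prove that accumulation points of its solutions are optimal, for any rule that converges on continuous functions. When the sensor range $\epsilon$ is small, however, the optimizer can steer from node to node and report a detection probability far above the true one. We ask how many nodes are needed to prevent this, if they are placed as well as possible.

The theory of [1] has been extended to more general problems [2], [3] and to random nodes [4], and Monte Carlo convergence rates are known [5]. These results keep the integrand fixed and analyze given types of rules. To our knowledge, the best rule for a short-range sensor has not been studied.

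We answer the question for nonnegative rules, a rapidly scanning sensor, and a planar target carried by a known flow. The answer depends on the searcher. A Dubins vehicle faster than the flow needs $\epsilon^{-1+o(1)}$ nodes. A double integrator that starts at relative rest and can initially out-accelerate the flow needs $\epsilon^{-531/382+o(1)}$. For the double integrator, uniform grids and Monte Carlo rules need at least $\epsilon^{-3/2+o(1)}$ nodes, so they are suboptimal by a power.

The proof also determines the worst-case exponent of the planar traveling salesperson problem for a double integrator. Savla, Bullo and Frazzoli [6] showed that any $n$ points in a square can be toured in time $O(n^{3/4})$, and that random points take time of order $n^{2/3}$. Adler, Gal and Karaman [7] obtained the sharp worst-case order for symmetric systems, a class that excludes the double integrator. We show that the exponent is $382/531\approx0.7194$.

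Several ingredients come from earlier work. Our tours combine the stop-go-stop strategy of [6] with a randomized form of its bead passes. The average over directions is that of Kaufman [8]. Reducing a set to a branching function and then optimizing over scales follows Keleti and Shmerkin [9]. Our rules are related to the random Cantor measures of Shmerkin and Suomala [10], which give small mass to tubes around lines, algebraic curves and, in dimension above $5/3$, convex curves.

Section II states the problem. Section III proves the lower bound on the number of nodes, and Section IV constructs rules that match it. Section V treats the touring problem.

## II. PROBLEM FORMULATION

We study Problem B of [1] with the exponential detection model, written as a maximization.

**Problem $B_\epsilon$.** Determine a feasible path $x:[0,1]\to\mathbb R^2$, with $x(0)=x_0$, that maximizes
$$P_\epsilon(x)=\int_A p_\epsilon(x,\alpha)\phi(\alpha)\,d\alpha ,$$
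where $A=[0,1]^2$ and
$$p_\epsilon(x,\alpha)=1-\exp\left(-\int_0^1\beta_\epsilon\,\Phi\Big(\frac{|x(t)-y(t,\alpha)|}{\epsilon}\Big)dt\right).$$

**Assumption 1.** *The map $y:[0,1]\times\mathbb R^2\to\mathbb R^2$ is $C^2$, each $y(t,\cdot)$ is a diffeomorphism of $\mathbb R^2$, and $y(0,\alpha)=\alpha$. The probability density $\phi$ is continuous on $\mathbb R^2$, vanishes outside $A$, and has $\phi(x_0)>0$.*

Thus the parameter is the initial position of the target. Stationary targets are included.

**Assumption 2.** *The function $\Phi$ is continuous, positive on $[0,1)$ and zero on $[1,\infty)$. The scan rate satisfies $\epsilon\beta_\epsilon\to\infty$ as $\epsilon\to0$.*

The sensor therefore has range $\epsilon$ and scans many times during one encounter.

**Assumption 3.** *The searcher is one of the following.*

- (D) *A Dubins vehicle: $\dot x=v(\cos\theta,\sin\theta)$, $\dot\theta=u$, $|u|\le K$, with $K>0$, a given initial heading, and $|y_t|<v$ everywhere.*
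- (DI) *A double integrator: $\ddot x=u$, $|u|\le K$, with $\dot x(0)=y_t(0,x_0)$ and $|y_{tt}(0,x_0)|<K$.*

*We put $\gamma=1$ in case* (D) *and $\gamma=531/382$ in case* (DI).

In both cases the feasible paths form a compact subset of $C^1$.

**Assumption 4.** *For each small $\epsilon$ there are $M=M(\epsilon)$ nodes $\alpha_i\in A$ and weights $\omega_i\ge0$, such that $\sum_i h(\alpha_i)\omega_i\to\int_Ah$ as $\epsilon\to0$ for every continuous $h$.*

This is the quadrature assumption of [1], restricted to nonnegative weights.

**Problem $B_\epsilon^M$.** Determine a feasible path that maximizes
$$P^M_\epsilon(x)=\sum_{i=1}^M p_\epsilon(x,\alpha_i)\phi(\alpha_i)\omega_i .$$

Define the *label path* $\xi$ by $y(t,\xi(t))=x(t)$, and let $G=D_\alpha y(t,\xi(t))$. Then $G\dot\xi=\dot x-y_t$, and $\xi,\dot\xi,\ddot\xi$ are bounded uniformly over feasible paths.

We write $\Gamma^w$ for the closed $w$-neighborhood of a set $\Gamma$, taken to be empty if $w<0$, and $|\Gamma|$ for the length of a curve. The letters $C,c$ denote positive constants that may change from line to line. For a closed time interval $I$, let
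$$S_\epsilon(I)=\{\alpha:\min_{t\in I}|x(t)-y(t,\alpha)|\le\epsilon\}\subset\xi(I)^{C\epsilon}. \tag{1}$$
A target that comes within $(1-\delta)\epsilon$ of the searcher stays within $(1-\delta/2)\epsilon$ for a time at least $c\delta\epsilon$. Hence, for fixed $\delta\in(0,1)$, uniformly on $A$ and over feasible paths,
$$(1-o(1))\mathbf 1_{S_{(1-\delta)\epsilon}([0,1])}\le p_\epsilon(x,\cdot)\le\mathbf 1_{S_\epsilon([0,1])}. \tag{2}$$
In particular, $\max P_\epsilon=O(\epsilon)$. The leading coefficient is governed by the classical sweep-rate functional
$$L(x)=2\int_0^1\frac{\phi(\xi)}{|\det G|}\,|G\dot\xi|\,dt .$$
It is continuous in $C^1$, and $\max L>0$. Lemma 3 will show that $\epsilon^{-1}\max P_\epsilon\to\max L$, and that accumulation points of solutions of Problem $B_\epsilon$ maximize $L$. We ask the same of the discretization.

**Definition 1.** A family of rules is *consistent* if, as $\epsilon\to0$, the ratio $\max P^M_\epsilon/\max P_\epsilon$ tends to $1$ and every $C^1$ accumulation point of optimal paths of Problem $B^M_\epsilon$ maximizes $L$.

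**Remark 1.** Fix the control up to time $t_0$ and give it a constant value $a$ afterwards. Then $(t,a)\mapsto\xi(t)$ is a submersion for $0<t-t_0<c$. In case (DI), this holds because $\partial_ax$ is $(t-t_0)^2/2$ times the identity. In case (D), it holds because
$$\det(\dot x-y_t,\partial_ax)=\int_{t_0}^t(s-t_0)\,\dot x(s)\cdot(\dot x(t)-y_t)\,ds>0 .$$

## III. INCONSISTENCY OF RULES WITH FEW NODES

In this section we show that a double integrator can quickly visit any finite set, and apply this to the nodes. A *motion* is a planar path with acceleration at most $1$ that starts and ends at rest. A straight motion over a distance $d$ takes time $2\sqrt d$. We put
$$\tau=382/531 .$$

### A. Visiting Points Without Stopping

**Lemma 1.** *Let $Z$ be a nonempty set of at most $n$ points in a square of side $R$. Let $0<\ell\le R$ and $w=\ell^2/R$. Suppose that every disc of radius $\rho\in[w,\ell]$ contains at most $H\rho/R$ points of $Z$. Then a motion from the center of the square and back visits $Z$ in time at most*
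$$C\sqrt R\,H\log(2n)\log(2R/\ell).$$
*It stays within $CR$ of the center and has speed at most $C\sqrt R$, where $C$ is absolute.*

*Proof:* Dividing lengths by $R$ and times by $\sqrt R$, we may take $R=1$. Draw a line with uniform direction, whose signed distance from the center is uniform on $[-2,2]$. Independently, order $Z$ at random.

Call a point of $Z$ a candidate if it is within $w$ of the line. Two candidates are rivals if their projections on the line are within $\ell$ of each other, and each candidate counts as its own rival. Select the candidates that come first among their rivals.

The selected points have $\ell$-separated projections and lie within $\ell^2$ of the line. Adding disjoint smooth bumps of width $\ell$ to a segment of the line gives a curve through all of them with bounded length and curvature. A motion from the center and back follows this curve in time $C$.

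Fix $z\in Z$. For each direction, $z$ is a candidate with probability $w/2$, so conditioning on this event leaves the direction uniform. Another point $z'$ can be a rival only if $|z-z'|\le3\ell$ and the component of $z-z'$ normal to the line is at most $2w$. The latter event has probability at most $C\min(1,w/|z-z'|)$. Summing over dyadic annuli, the conditional expected number of rivals is at most $CHw\log(2/\ell)$.

By Jensen's inequality, $z$ is selected with probability at least $c/(H\log(2/\ell))$. By a union bound, $CH\log(2n)\log(2/\ell)$ independent passes select every point with positive probability. $\square$

### B. Choosing the Scale of the Passes

The vehicle may stop at every point, or it may stop once in each square of some size and apply Lemma 1 there. The next lemma compares these options for a set that occupies $n^{b(s)}$ squares of side $n^{-s}$.

**Lemma 2.** *Let $b:[0,1]\to[0,1]$ be nondecreasing and $2$-Lipschitz, with $b(0)=0$. Then one of the following holds.*

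1. *$b(s)-s/2\le\tau$ on $[0,1]$.*
2. *There are $0\le p\le q\le1$ such that $b(s)-s/2\le\tau$ on $[0,p]$ and*
$$1+b(p)-\tfrac32p+s-b(s)\le\tau\quad\text{for all }s\in[\tfrac{p+q}2,q]. \tag{3}$$

*Proof:* Suppose both fail. Let $s_*$ be the first point with $b(s_*)-s_*/2=\tau$, and put
$$g=1-b(s_*)=1-\tau-s_*/2 .$$
Since $g\ge0$, we have $0<s_*<2/3$. On $[0,s_*]$ define
$$D(s)=s_*-s,\qquad E(s)=b(s_*)-b(s)-\tfrac32D(s).$$
The Lipschitz bound gives $E\le D/2$.

We claim that if $E\le\rho D+\sigma g$ on $[0,s_*]$, with $\rho,\sigma\ge0$, then $E\le\rho'D+\sigma'g$ there, with strict inequality at $0$, where
$$\rho'=\frac{1+2\rho}{5+2\rho},\qquad \sigma'=1+\frac{4\sigma}{5+2\rho}. \tag{4}$$
Fix $p\le s_*$ and let $F=E(p)-g$. The claim at $p$ is clear if $F\le0$. Otherwise take $q=s_*+F\le\frac32s_*<1$. Then (3) fails at some $s\in[\frac{p+q}2,q]$, and the failure rearranges to
$$F<b(s_*)-b(s)+s-s_* .$$
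For $s\in[s_*,q]$ the right side is at most $F$, so $s<s_*$. The right side then equals $E(s)+D(s)/2$, and $D(s)\le(D(p)-F)/2$. Therefore
$$F<(\rho+\tfrac12)\frac{D(p)-F}2+\sigma g .$$
Solving for $F$ proves the claim.

Starting from $(\rho,\sigma)=(\frac12,0)$, the recursion (4) gives
$$\Big(\frac13,1\Big),\quad\Big(\frac5{17},\frac{29}{17}\Big),\quad\Big(\frac{27}{95},\frac{211}{95}\Big),\quad\Big(\frac{149}{529},\frac{1373}{529}\Big).$$
We have $D(0)=s_*$ and $E(0)=\tau-s_*$. The last two pairs therefore yield
$$306\tau-211<\tfrac{33}2s_*,\qquad \tfrac{17}2s_*<1373-1902\tau .$$
The first inequality says $s_*>294/531$ and the second says $s_*<294/531$, a contradiction. $\square$

**Theorem 1.** *For every $\eta>0$, any set of at most $n$ points in $A$ is visited by a motion from the center of $A$ and back, of duration at most $C_\eta n^{\tau+\eta}$. Its position and speed are bounded by an absolute constant.*

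*Proof:* Fix an integer $k>5/\eta$. Increasing $n$ by a factor of at most $2^k$, assume $n=m^k$ with an integer $m\ge2$. Partition $A$ into nested squares of side $m^{-j}$, for levels $0\le j\le k$. Call a set *uniform* if, at each level, the numbers of its points in the occupied squares differ by a factor of at most $2$.

For $j=k,\dots,1$ in turn, sort the occupied squares of level $j$ into dyadic classes by their numbers of remaining points, and keep the class containing the most points. Whole squares are discarded, so the finer levels stay uniform. This extracts a uniform subset containing a fraction at least $(1+\log_2n)^{-k}$ of the points. Repeating, we partition the set into $O(\log^{k+1}n)$ uniform sets. It suffices to tour each in time $O(n^{\tau+5/k})$.

For a uniform set, let $n^{b(j/k)}$ be the number of occupied squares of level $j$, and interpolate $b$ linearly. Lemma 2 applies to $b$. A square of level $j$ contains at most $2n^{1-b(j/k)}$ points. Hence, for $0\le s\le1$, a disc of radius $n^{-s}$ contains at most $Cn^{1-b(s)+2/k}$ points.

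A depth-first traversal by straight motions stops at the centers of all occupied squares of levels up to $i$ in time at most
$$C\sum_{j\le i}n^{b(j/k)-(j-1)/(2k)}. \tag{5}$$

In case 1 of Lemma 2, take $i=k$. Then (5) is $O(n^{\tau+1/k})$. Round trips from the finest centers to the individual points add $O(n\cdot n^{-1/2})$.

In case 2, take $i=\lfloor kp\rfloor$, so that (5) is again $O(n^{\tau+1/k})$. In each occupied square of level $i$, apply Lemma 1 with $R=m^{-i}$ and $\ell=n^{-(p+q)/2}$. Here $n^{-p}\le R\le n^{-p+1/k}$ and $n^{-q-1/k}\le w\le n^{-q}$. By (3) and the disc bound, we may take
$$H=Cn^{\tau-b(p)+p/2+4/k}.$$
There are at most $n^{b(p)}$ such squares, so the passes take total time $O(n^{\tau+5/k})$. $\square$

### C. The Lower Bound for Problem $B^M_\epsilon$

**Theorem 2.** *Suppose Assumptions 1–4 hold and $0<\eta<1$. For all sufficiently small $\epsilon$ at which $M\le\epsilon^{-\gamma+\eta}$,*
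$$\max P^M_\epsilon\ \ge\ \epsilon^{-\eta/2}\max P_\epsilon .$$

*Proof:* Give node $\alpha_i$ the mass $\phi(\alpha_i)\omega_i$. By Assumption 4, a fixed open set that meets $\{\phi>0\}$ has mass bounded below for small $\epsilon$. By (2), a node on the label path is detected with probability $1-o(1)$.

In case (D), Remark 1 shows that the label paths cover an open set on which $\phi>0$. Some node in this set has mass at least $c/M$, so $\max P^M_\epsilon\ge c/M$.

In case (DI), we have
$$\ddot x=y_{tt}+2D_\alpha y_t\,\dot\xi+D^2_\alpha y[\dot\xi,\dot\xi]+G\ddot\xi .$$
Hence there are $a,t_1>0$ such that every $\xi$ on $[0,t_1]$ that starts from rest at $x_0$ and has $|\ddot\xi|\le a$ extends to a feasible label path.

Positions and speeds in Theorem 1 are bounded. So any piece of that tour lasting at most unit time can be reached from rest at the center, and then completed, within an absolute time $T_0$ and with acceleration at most $1$.

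Let $Q$ be the square of side $a(t_1/T_0)^2$ centered at $x_0$. Rescale $Q$ to $A$, tour its nodes, and cut the tour into such pieces. For any fixed $\eta'>0$, one piece carries mass at least $cM^{-\tau-\eta'}$. Scaling space back and multiplying time by $t_1/T_0$ puts this piece on a feasible label path.

In both cases $\max P^M_\epsilon\ge cM^{-1/\gamma-\eta'}$. Since $\max P_\epsilon=O(\epsilon)$ and $1/\gamma>1/2$, a small enough $\eta'$ gives the result. $\square$

**Remark 2.** Suppose every disc of radius $\rho\ge M^{-1/2}$ contains at most $M^{1+o(1)}\rho^2$ nodes. This holds for uniform square grids and, with high probability, for independent uniform nodes. Lemma 1, with $\ell/R=M^{-1/3}$, then gives a tour of duration $M^{2/3+o(1)}$. By the proof of Theorem 2, such rules can be consistent in case (DI) only if $M\ge\epsilon^{-3/2+o(1)}$.

## IV. CONSISTENT APPROXIMATION WITH CLUSTERED NODES

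In this section we construct rules that match Theorem 2. We describe a rule by a $\mathbb Z^2$-periodic measure of unit mass per period, whose atoms in $[0,1)^2$ are the nodes. All measures and scales depend on $\epsilon$.

### A. A Sufficient Condition for Consistency

A *$\rho$-arc* is a $C^{1,1}$ curve of length at most $\rho$ and curvature at most $1/\rho$. Single points are allowed. A $\rho$-arc is a graph of slope at most $1$ in suitable axes. Its intersection with a disc of radius $\ell$ lies in a subarc of length $O(\ell)$, and within $O(\ell^2/\rho)$ of a tangent line.

Let $R\to0$ be a reference length with $\epsilon=o(R)$. We call a measure $\nu$ *exact at scale $\ell$* if, for each fixed $C$,
$$\nu(\Gamma^w)=2w|\Gamma|+o(\ell R) \tag{6}$$
uniformly over $R$-arcs $\Gamma$ and $0\le w\le C\ell$. In particular, discs of radius $O(\ell)$ then have mass $o(\ell R)$.

A double integrator can slow down and turn sharply, so in case (DI) we need a second condition. For each fixed $C$, we require
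$$\mu(\Gamma^{C\epsilon})\le2C\epsilon|\Gamma|+o(\epsilon) \tag{7}$$
uniformly over curves $\Gamma$ traced in at most unit time with speed and acceleration at most $C$.

**Lemma 3.** *Suppose Assumptions 1–3 hold and $\mu$ is exact at scale $\epsilon$. In case* (DI)*, suppose also that* (7) *holds. Put $P^\mu(x)=\int_Ap_\epsilon(x,\cdot)\phi\,d\mu$. Then $\epsilon^{-1}\max P^\mu\to\max L$, and every accumulation point of maximizers of $P^\mu$ maximizes $L$.*

*Proof:* Fix a small $\delta>0$. Call a closed interval $I$ of length at most $\delta^2$ *fast* if $|\dot\xi|\ge\delta$ on $I$. The direction of $\dot\xi$ then varies by $O(\delta)$ on $I$, so $\xi$ is injective there. Let $L_I$ be the contribution of $I$ to $L$. We first show that, for fixed $a\in(0,1]$ and uniformly over paths and fast intervals,
$$\int_{S_{a\epsilon}(I)}\phi\,d\mu=a\epsilon L_I(x)+o(\epsilon). \tag{8}$$

Cut $\xi(I)$ into $O(1/R)$ arcs $\Gamma$ of length at most $R$. For small $\epsilon$ these are $R$-arcs. Along each, the unit tangent $e$, the matrix $G$ and the value of $\phi$ are constant up to $o(1)$. The labels within range $a\epsilon$ at time $t$ form a set lying between the ellipses
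$$\{\alpha:|G(\alpha-\xi(t))|\le(1\pm o(1))a\epsilon\}.$$
Thus, outside discs of radius $O(\epsilon)$ at the ends of $\Gamma$, the set swept along $\Gamma$ lies between $\Gamma^{w_-}$ and $\Gamma^{w_+}$, where
$$w_\pm=(1\pm o(1))\,a\epsilon\,|G^{-T}e^\perp|=(1\pm o(1))\,a\epsilon\frac{|Ge|}{|\det G|}.$$
The sets swept along different arcs overlap only in such discs. Each disc has mass $o(\epsilon R)$, so summing (6) proves (8).

Now divide $[0,1]$ into equal intervals $I_i=[t_{i-1},t_i]$ of a fixed length $h\le\delta^2$. In case (D), all are fast when $\delta$ is small. In case (DI), an interval that is not fast has $|\dot\xi|\le2\delta$. By (1) and (7), it contributes at most $C\delta h\epsilon+o(\epsilon)$, with $C$ independent of $\delta$. Using (2) and (8), and letting $\epsilon\to0$ and then $\delta\to0$, we obtain
$$P^\mu(x)\le\epsilon L(x)+o(\epsilon)\quad\text{uniformly in }x. \tag{9}$$

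For the reverse bound we need a nearly optimal path that does not retrace itself. Average a control maximizing $L$ over each $I_i$. If $h$ is small enough, the resulting path has $L(x)>\max L-\delta$. Now perturb the constant control values one at a time, in order, preserving this inequality.

At step $i$, the set $\xi([0,t_{i-1}])$ has zero area. By Remark 1 and Fubini's theorem, almost every value of the control on $I_i$ makes the closed set
$$\{t\in I_i:\xi(t)\in\xi([0,t_{i-1}])\}$$
null. Choose such a value.

In each fast $I_i$, take finitely many disjoint closed intervals that avoid this null set and have total length at least $(1-\delta)h$. The images of all these intervals are pairwise disjoint compact sets, so their swept sets are disjoint for small $\epsilon$. The omitted times contribute $O(\delta)$ to $L$. By (2) and (8),
$$\liminf\epsilon^{-1}P^\mu(x)\ge\max L-C\delta .$$
Together with (9), this proves convergence of the values. The statement about accumulation points follows from (9) and the continuity of $L$. $\square$

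The $w$-neighborhood of a curve has area at most $2w|\Gamma|+\pi w^2$, with equality for $R$-arcs when $w=o(R)$. Lemma 3 therefore applies to Lebesgue measure, that is, to Problem $B_\epsilon$ itself. Hence every family of rules satisfying its hypotheses is consistent.

### B. Sampling and Refinement

We use the relative deviation inequalities of Vapnik and Chervonenkis [11, Theorem 5.1]. Let $\hat\nu$ be the empirical measure of $N\ge3$ independent points drawn from a probability measure $\nu$. For a class of sets $T$ of bounded VC dimension, they imply that, with positive probability,
$$|\hat\nu(T)-\nu(T)|\le C\sqrt{\nu(T)\frac{\log N}N}+C\frac{\log N}N\quad\text{for all }T.$$
In the plane, there is consequently a measure $\hat\nu$, made of $N$ equal atoms in the support of $\nu$, such that
$$|\hat\nu(T)-\nu(T)|\le\frac{\nu(T)}{\log N}+C\frac{\log^2N}{N} \tag{10}$$
for every intersection $T$ of at most four open or closed half-planes. The constant is absolute. We call $\hat\nu$ an *$N$-sample* of $\nu$.

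For a periodic measure, we sample one period and extend periodically. Then (10) holds for parallelograms of diameter less than $1$, since each meets at most four periods.

Let $U_\ell$ be the uniform probability measure on the disc of radius $\ell$ about the origin.

**Lemma 4.** *Let $\ell'=o(\ell)$ and $\ell^2/R=o(\ell')$. Let $\kappa$ be either $U_\ell$ or an $N$-sample of $U_\ell$ with $N^{-1}\log^2N=o(\ell'/\ell)$. If $\nu$ is exact at scale $\ell$, then the convolution $\nu*\kappa$ is exact at scale $\ell'$.*

*Proof:* Let $\Gamma$ be an $R$-arc, let $w\le C\ell'$, and let $d(z)$ be the distance from $z$ to $\Gamma$. We have
$$(\nu*\kappa)(\Gamma^w)=\int_{\Gamma^{2\ell}}\kappa(\Gamma^w-z)\,d\nu(z).$$
Suppose $z\in\Gamma^{2\ell}$ is more than $4\ell$ from both ends of $\Gamma$. Within the disc of radius $\ell$ about $z$, the set $\Gamma^w$ lies between two strips of half-widths $w\pm O(\ell^2/R)$ about a line at distance $d(z)$ from $z$. By (10),
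$$\kappa(\Gamma^w-z)=\frac{2w}\ell\,\chi\Big(\frac{d(z)}\ell\Big)+o\Big(\frac{\ell'}\ell\Big),\qquad\chi(s)=\frac2\pi\sqrt{(1-s^2)_+}.$$
For the remaining $z$, both sides are $O(\ell'/\ell)$, and these $z$ have $\nu$-mass $o(\ell R)$. Finally, $\nu(\Gamma^{2\ell})=O(\ell R)$ and
$$\int\chi(d/\ell)\,d\nu=-\int_0^1\chi'(s)\,\nu(\Gamma^{s\ell})\,ds=\ell|\Gamma|+o(\ell R).$$
Combining these estimates gives (6) at scale $\ell'$. $\square$

Both constructions use a fixed integer $k\geq1$ and a parameter $\lambda\to0$. Put
$$\ell_s=\lambda^{20+s}\quad(s\ge0),\qquad R=\lambda^{10}.$$
Let $\nu_0$ be the equal-weight square grid of spacing $1/\lceil1/(\lambda\ell_0)\rceil$. Then $\nu_0(\Gamma^w)$ lies between the areas of $\Gamma^{w\pm\lambda\ell_0}$, so $\nu_0$ is exact at scale $\ell_0$. Define
$$\nu_{j+1}=\nu_j*\kappa_j,\qquad\kappa_j\text{ an }N_j\text{-sample of }U_{\ell_j}. \tag{11}$$
If $N_j\ge\lambda^{-1}\log^3(1/\lambda)$ at each step, Lemma 4 shows that $\nu_j$ is exact at scale $\ell_j$ for every fixed $j$. This will suffice for the Dubins vehicle.

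### C. The Rule for the Double Integrator

Define $b$ and $\psi$ on $[0,294k]$ by linear interpolation in the following table.

| $i/k$ | 0 | 190 | 258 | 282 | 294 |
|---|---|---|---|---|---|
| $b(i)/k$ | 0 | 339 | 461 | 505 | 529 |
| $\psi(i)/k$ | 190 | 258 | 282 | 290 | 294 |

The slopes of $b$ are $\frac32+\rho$ for $\rho=\frac{27}{95},\frac5{17},\frac13,\frac12$, which are values met in Lemma 2. Writing $\psi=\psi(i)$, we have $i\le\psi\le294k$ and
$$b(\psi)+\psi-i=529k, \tag{12}$$
$$b(i)+2(\psi-i)\ge380k+i/2, \tag{13}$$
$$294k\le2\psi-i\le380k. \tag{14}$$
Every term is affine in $i$ between consecutive columns. It therefore suffices to check the five columns, using $b(290k)=521k$.

Choose $\lambda$ so that $\epsilon=\ell_{382k}$, and put $\ell_*=\ell_{294k}$ and $\bar\ell=\ell_{380k}$. The rule is built in three steps.

1. Apply (11) with $N_j=\lceil\lambda^{b(j)-b(j+1)}\rceil$ for $0\le j<294k$, and set $\nu=\nu_{294k}*U_{\ell_*}$.
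2. Let $\hat\nu$ be an $N$-sample of $\nu$, where $N=\lceil\ell_0^{-3}\lambda^{-529k}\rceil$.
3. Let $\kappa$ be a $\lceil\lambda^{-2k-1}\rceil$-sample of $U_{\bar\ell}$, and set $\mu=\hat\nu*\kappa$.

Thus we sample a Cantor-type measure and replace each sample point by a tight cluster. A vehicle passing at speed sees only a small part of each cluster, while one that stops can reach only a few clusters.

**Lemma 5.** *The measure $\mu$ is exact at scale $\epsilon$ and satisfies* (7).

*Proof:* Write $X\lesssim Y$ if $X\le Y\log^C(1/\lambda)$ for small $\lambda$, where $C$ may depend on $k$ and on other fixed constants. Put $m_s=\ell_0^2\lambda^{b(s)}$.

*Step 1: estimates for $\nu$.* Every atom of $\nu_j$ has mass at least $c\lambda^2m_j$. Since $N_j\le2\lambda^{-2}$, (10) shows that a disc of radius $O(\ell_{j+1})$ has $\kappa_j$-mass $\lesssim1/N_j$. By induction,
$$\nu_j(\Delta)\lesssim m_j\quad\text{for discs }\Delta\text{ of radius }O(\ell_j). \tag{15}$$
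For an $\ell_i$-arc $\Gamma$ and integers $0\le i\le j\le294k$, we claim that
$$\nu_j(\Gamma^{C\ell_j})\lesssim\lambda^{j-i-1}m_i . \tag{16}$$
For $j=i$ and $j=i+1$, this follows from (15) at level $i$. If $j\ge i+1$, then $\ell_j^2/\ell_i\le\ell_{j+1}$. So within any disc of radius $\ell_j$, the set $\Gamma^{C\ell_{j+1}}$ lies in a strip of width $O(\ell_{j+1})$. Such strips have $\kappa_j$-mass $O(\lambda)$. Hence $\nu_{j+1}(\Gamma^{C\ell_{j+1}})\le O(\lambda)\,\nu_j(\Gamma^{2\ell_j})$, and (16) follows by induction.

Apply (16) to segments, with the indices $j$ and $294k$, and convolve with $U_{\ell_*}$. For a rectangle $T$ of length $O(\ell_j)$ and width $w=O(\ell_*)$, this gives
$$\nu(T)\lesssim\lambda^{-1}m_j\,w/\ell_j . \tag{17}$$

Cut an $\ell_i$-arc into pieces of length $\ell_j$, the last possibly shorter. Call a piece *active* if it is within $C\ell_j$ of the support of $\nu$. Each active piece is within $O(\ell_j)$ of an atom of $\nu_j$, and each atom serves $O(1)$ pieces. By (16),
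$$\#\{\text{active pieces}\}\lesssim\lambda^{j-i-3}m_i/m_j . \tag{18}$$

*Step 2: exactness.* By Lemma 4, $\nu$ is exact at scale $\bar\ell$. We show that $\hat\nu$ is too. Write an $R$-arc $\Gamma$ as a graph of slope at most $1$, and cut its base into intervals of length $\ell_{190k}$, the last possibly shorter. Over each interval and its neighbors, $\Gamma$ stays within
$$\zeta=O(\ell_{190k}^2/R)=o(\bar\ell)$$
of a tangent line. For $w=O(\bar\ell)$, take the part of the half-open slab over each interval that is within $w$ of this line. Let $Y_w$ be the union of these disjoint parallelograms. Outside two squares of side $O(\bar\ell)$ at the ends of $\Gamma$,
$$\Gamma^{w-\zeta}\subset Y_w\subset\Gamma^{w+\zeta}. \tag{19}$$
The end squares have mass $o(\bar\ell R)$ for $\nu$, and by (10) also for $\hat\nu$. In particular, $\nu(Y_w)=2w|\Gamma|+o(\bar\ell R)$.

Split $\Gamma$ into $O(R/\ell_0)$ arcs of length at most $\ell_0$, and use (18) with $i=0$ and $j=190k$. The number of parallelograms meeting the support of $\nu$ is $\lesssim(R/\ell_0)\lambda^{-149k-3}$. The others have zero mass for both measures. The additive errors in (10) therefore total
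$$\lesssim(R/\ell_0)\,\lambda^{-149k-3}\,\ell_0^3\lambda^{529k}=\lambda^{17}\bar\ell R .$$
The relative errors total $\nu(Y_w)/\log N$. Thus $\hat\nu(Y_w)=2w|\Gamma|+o(\bar\ell R)$, and (19) shows that $\hat\nu$ is exact at scale $\bar\ell$. By Lemma 4, $\mu$ is exact at scale $\epsilon$.

*Step 3: tight turns.* Let $\Gamma$ be an $\ell_i$-arc, with an integer $0\le i\le294k$. Put $\psi=\psi(i)$ and $j=\lceil\psi\rceil$, and cut $\Gamma$ into pieces of length $\ell_j$. By (14), the $2\bar\ell$-neighborhood of each piece lies in a rectangle of length $O(\ell_j)$ and width $O(\ell_{2\psi-i})$, and $\ell_{2\psi-i}\le\ell_*$.

By (12) and $m_j\ge\lambda^2m_\psi$,
$$1/N\le\ell_0m_\psi\lambda^{\psi-i}\le m_j\lambda^{2\psi-i-j-1}.$$
So (10) and (17) show that each rectangle has $\hat\nu$-mass $\lesssim m_j\lambda^{2\psi-i-j-1}$. Only active pieces contribute. By (18) and (13),
$$\hat\nu(\Gamma^{2\bar\ell})\lesssim m_i\lambda^{2(\psi-i)-4}\le\ell_0^2\lambda^{380k+i/2-4}.$$

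Since $\bar\ell^2/\ell_i\le\epsilon$, the part of $\Gamma^{C\epsilon}$ in a disc of radius $\bar\ell$ lies in a strip of width $O(\epsilon)$. Such strips have $\kappa$-mass $O(\lambda^{2k})$. Therefore
$$\mu(\Gamma^{C\epsilon})\lesssim\lambda^{-4}\epsilon\sqrt{\ell_0\ell_i}. \tag{20}$$
Also, by (10) and (15), a disc $\Delta$ of radius $\ell_*$ has
$$\mu(\Delta)\lesssim\ell_0^2\lambda^{529k}=\epsilon\sqrt{\ell_0\ell_*}. \tag{21}$$

Now let $\Gamma$ be a $\rho$-arc with $\ell_*\le\rho\le R$. Take the least integer $i\ge0$ with $\ell_i\le\rho$, so that $\rho/\ell_i\le R/\ell_0$. Cutting $\Gamma$ into $O(\rho/\ell_i)$ arcs and using (20) gives
$$\mu(\Gamma^{C\epsilon})\lesssim\lambda^{-4}\epsilon\sqrt{R\rho}=\lambda\epsilon\sqrt\rho .$$
If $R<\rho\le C$, cut $\Gamma$ into $O(\rho/R)$ arcs and use exactness instead. Thus, uniformly for $\ell_*\le\rho\le C$,
$$\mu(\Gamma^{C\epsilon})\le2C\epsilon|\Gamma|+o(\epsilon\sqrt\rho). \tag{22}$$

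*Step 4: proof of* (7). Consider a curve with speed and acceleration at most $C$. Cut it successively into pieces, as follows. If a piece begins with speed $V$, put $W=\max(V,\sqrt{2C\ell_*})$ and give it duration $W/(8C)$. The last piece may be shorter.

If $W=V$, the speed stays in $[7V/8,9V/8]$, so the piece is a $\rho$-arc with $\rho=V^2/(2C)\ge\ell_*$. Otherwise its $C\epsilon$-neighborhood lies in a disc of radius $\ell_*$. By (22) or (21), each piece contributes at most $2C\epsilon$ times its length, plus $o(\epsilon W)$. The total duration is at most $1$, so the sum of the numbers $W$ is bounded. This proves (7). $\square$

### D. Consistency of Problem $B^M_\epsilon$

**Theorem 3.** *For every $\eta>0$ and each of the two vehicle types, there is a family of equal-weight rules that satisfies Assumption 4, has $M\le\epsilon^{-\gamma-\eta}$ for small $\epsilon$, and is consistent for every problem with that vehicle type satisfying Assumptions 1–3.*

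*Proof:* In case (D), choose $\lambda$ so that $\epsilon=\ell_k$. Take $\mu=\nu_k$ from (11), with $N_j=\lceil\lambda^{-1}\log^3(1/\lambda)\rceil$. This measure is exact at scale $\epsilon$. Counting nodes with multiplicity,
$$M=\epsilon^{-(k+42)/(k+20)+o(1)}.$$

In case (DI), take the measure of Lemma 5, for which
$$M=\epsilon^{-(531k+61)/(382k+20)+o(1)}.$$

In both cases the exponent tends to $\gamma$ as $k\to\infty$, and we fix $k$ large enough. Assumption 4 holds because the grid spacing tends to zero, the convolutions move mass by $O(\ell_0)$, and $\hat\nu-\nu$ tends to zero on small squares by (10). Lemma 3 gives consistency. $\square$

The rules depend only on $\epsilon$, $\eta$ and the vehicle type. By Theorem 2, knowledge of $\phi$, $y$ or $x_0$ cannot improve the exponent.

## V. APPLICATION TO THE TRAVELING SALESPERSON PROBLEM FOR A DOUBLE INTEGRATOR

In this section we apply the preceding results to the problem of [6]. Fix positive bounds on the speed and acceleration of a planar double integrator. Let $T(n)$ be the supremum, over sets of $n$ points in the unit square, of the least duration of a closed tour through the set.

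**Corollary 1.** *As $n\to\infty$, $T(n)=n^{382/531+o(1)}$.*

*Proof:* The upper bound is Theorem 1, with the motion slowed by a constant factor.

For the lower bound, fix $\eta>0$ and put $\epsilon=n^{-1/(531/382+\eta)}$. The rule of Theorem 3 for case (DI) has at most $n$ nodes, of total weight $1$. Add arbitrary points to reach $n$. By (7), any part of a tour lasting at most unit time visits nodes of total weight $O(\epsilon)$. Hence $T(n)\ge c/\epsilon$ for large $n$, and $\eta$ was arbitrary. $\square$

Adversarial points are therefore harder than random points by a power of $n$. This contrasts with the symmetric systems of [7], for which the two have the same order.

## VI. CONCLUSION

For the planar problems of Section II, the smallest consistent nonnegative rule has $\epsilon^{-1+o(1)}$ nodes for a Dubins searcher and $\epsilon^{-531/382+o(1)}$ nodes for a double integrator. The difference comes from the ability of the double integrator to slow down inside a cluster of nodes. The reciprocal of the second exponent governs its worst-case touring time.

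The results are asymptotic, and we make no claim about savings at a given sensor range. The subpolynomial factors, signed weights, and uncertainty in the target velocity are not treated here.
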